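# The Value of Data When Correlations Must Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute the value of a dataset to a Bayesian agent who knows neither the effects of the covariates nor their correlations. The agent trains on some covariates and observes a subset of these for the target individual. Covariates, effects and noise are Gaussian, and the noise variance is positive. The covariance matrix has an orthogonally invariant prior whose spectrum converges and stays bounded away from zero and infinity. When all dimensions grow proportionally, the value, optimized over all measurable predictors, converges to that of an explicit quadratic program. This extends the main theorem of Rizzi (2025), which assumes independent covariates, and corrects a scale factor in it. For inverse-Wishart spectra we solve the program in closed form. In that family, any positive level of correlation gives prediction covariates strictly diminishing returns. It also confines global economies of scope to a bounded, possibly empty, interval of sample sizes.

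**JEL Classification:** C11, C55, D83, L40.

**Keywords:** Value of Data, Prediction, Correlated Covariates, Economies of Scope, Random Matrices.

## 1 Introduction

A lender may record hundreds of attributes of past borrowers and see only some of them for a new applicant. Attributes are correlated, so those it sees are informative about those it misses. But the lender must learn these correlations from the same sample that it uses to learn what predicts default. What is such a dataset worth?

Rizzi (2025) studies this question for independent covariates. His Theorem 1 expresses the limiting value in terms of three ratios: observations $n$, training covariates $t$ and prediction covariates $p$, each relative to the number $Z$ of potential covariates. Under independence, omitted covariates act as white noise and the target's missing covariates cannot be imputed. The calculation then reduces to ridge regression.

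With unknown correlations neither simplification is available. The covariance matrix has order $Z^2$ parameters and cannot be estimated consistently. The training outcomes are themselves informative about it, and the exact posterior mean is nonlinear in the data.

We determine the limiting value in this setting. The prior on the covariance matrix may be any orthogonally invariant law with a convergent spectrum bounded away from zero and infinity. We assume positive noise and that the prediction covariates are among the training covariates. There are three findings.

First, *the value solves a quadratic program in one function of one variable* (Theorem 1). Covariates omitted in training act as noise whose variance differs across the principal components of the sample. Covariates omitted at prediction add a quadratic penalty. The main work is the converse: no measurable predictor does better.

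Second, *the program has a closed-form solution for inverse-Wishart spectra* (Theorem 2). These are indexed by a correlation parameter $\gamma\ge0$. The case $\gamma=0$ gives Rizzi's formula with one scale factor corrected.

Third, *within this family, correlation changes the returns to data* (Corollary 3). For every $\gamma>0$, prediction covariates have strictly diminishing returns. Economies of scope fail at small scope when observations are scarce, and also when they are abundant. If $\gamma\ge1/4$, they fail there at every sample size.

**Roadmap.** Section 2 sets up the model and Section 3 describes the optimal predictor. Section 4 computes the value of a design. Section 5 applies it to acquisitions, and Section 6 concludes. Appendix A contains the proofs.

**Related Literature.** The design problem and its notion of value are due to Rizzi (2025). The proportional-growth risk of ridge regression is known from Dicker (2016), Dobriban and Wager (2018) and, with omitted covariates, Hastie et al. (2022). The closest statistical work goes beyond ridge and optimizes over spectral filters: Lecoiu, Mukherjee, and Sur (2026), Lu, Goodhill, and Hu (2026), and Stark, Köstenberger, and Dörnemann (2026). When $p=t$, the attainability half of Theorem 1 is an optimization of that kind. We allow all measurable predictors and a partially observed target, for which the agent must also learn to impute. Le Morvan et al. (2020) describe the optimal predictor with missing inputs when the population law is known.

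We borrow several ideas. The function $f$ below is the shrinkage function of Ledoit and Péché (2011). Bun, Bouchaud, and Potters (2017) discuss its Bayesian interpretation and its linearity for inverse-Wishart matrices. Troiani et al. (2022) study Bayes-optimal denoising under invariant priors. The equivalence between a random restriction and a ridge penalty appears in Dereziński et al. (2020) and LeJeune et al. (2024); Lemma 6 is the version we need. The converse rests on Lemmas 3–5. They combine Gaussian score identities with the classical fact that the gradient of a symmetric convex function is ordered like its argument.

## 2 Model Setup

### 2.1 Data-Generating Process

Individuals $i=1,\dots,N$ form the sample, and individual $0$ is the target. Outcomes are
$$y^i=\sum_{k=1}^Z\beta_kx^i_k+u^i,\qquad y\equiv y^0 .$$

**Parameters and Error.** The $\beta_k$ are i.i.d. $\mathcal N(0,1)$. The $u^i$ are i.i.d. $\mathcal N(0,\underline\sigma^2)$ with $\underline\sigma^2\in(0,1)$. Write $s=1-\underline\sigma^2$.

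**Covariates.** Given a random matrix $\Sigma$, the vectors $\boldsymbol x^i$ are i.i.d. $\mathcal N(0,\Sigma/Z)$. The parameters, the errors and the pair $(\Sigma,(\boldsymbol x^i)_i)$ are mutually independent. The agent knows the law of $\Sigma$ but not its realization.

**Assumption 1** (Unknown correlations). *For every orthogonal $O$, the matrix $O\Sigma O'$ has the law of $\Sigma$. The eigenvalues of $\Sigma$ lie in a fixed interval $[s_-,s_+]\subset(0,\infty)$. Their empirical law converges in probability to a deterministic law $\nu$ with mean $s$.*

Thus the agent knows how much correlation there is, but not where it lies. Rizzi's model, with his normalization $\tau^2=1$, is the case $\Sigma=sI$.

### 2.2 Observed Data

A design $\mathcal D=(N,\mathcal T,\mathcal P)$ produces a dataset $\boldsymbol D=((\boldsymbol y,X),\boldsymbol x^0_{\mathcal P})$. Here $\boldsymbol y\in\mathbb R^N$ holds the sample outcomes, and $X\in\mathbb R^{N\times T}$ holds the sample's covariates in $\mathcal T$, with $T=|\mathcal T|$.

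**Assumption 2** (Proportional growth). *We have $\mathcal P\subseteq\mathcal T$. As $Z\to\infty$,*
$$N/Z\to n\in(0,\infty),\qquad T/Z\to t,\qquad |\mathcal P|/Z\to p>0 .$$
*Either $t<1$, or $T=Z$ for all $Z$.*

### 2.3 Agent's Problem

The agent may use any measurable function of $\boldsymbol D$, and loss is quadratic. The value of a design is
$$V(\mathcal D)=\mathbb E[y^2]-\inf_{\hat y}\mathbb E\big[(y-\hat y(\boldsymbol D))^2\big]=\mathbb E\big[\mathbb E[y\mid\boldsymbol D]^2\big].$$
All conditional expectations are exact. Note that $\mathbb E[y^2]\to1$.

## 3 Prediction

Let $\mathcal G$ be the $\sigma$-field of the training data $(\boldsymbol y,X)$. Put
$$K=XX',\quad S=X'X,\quad x=\sqrt Z\,\boldsymbol x^0_{\mathcal T},\quad \Gamma=\mathbb E[xx'\mid\mathcal G],\quad w=\Gamma^{-1}\mathbb E[xy\mid\mathcal G].$$
The matrix $\Gamma$ is the posterior mean of the block $\Sigma_{\mathcal T}$, so its spectrum lies in $[s_-,s_+]$. A ***spectral filter*** is a coefficient vector of the form
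$$v_g=Z^{-1/2}X'g(K)\boldsymbol y .$$
Ridge regression with penalty $z$ predicts $x'v_g$ with $g(\lambda)=1/(\lambda+z)$.

**Proposition 1** (Optimal Predictor). *Under Assumptions 1 and 2,*
$$\mathbb E[y\mid\boldsymbol D]-x_{\mathcal P}'\,\Gamma_{\mathcal P\mathcal P}^{-1}(\Gamma w)_{\mathcal P}\longrightarrow0\quad\text{in }L^2 .$$
*Moreover, $\inf_g\limsup_Z\mathbb E|w-v_g|^2=0$, where $g$ ranges over polynomials.*

Asymptotically, the agent imputes the target's missing covariates linearly using $\Gamma$ and then applies a spectral filter.

## 4 Design Choice

### 4.1 Training Information

For $d\in(0,1)$, let $\theta(d)>0$ solve $\int\ell/(\ell+\theta)\,\nu(\mathrm d\ell)=d$. For $z>0$, let $d=d(z)\in(0,\min\{n,t\})$ solve
$$z=\theta(d)\,\frac{(t-d)(n-d)}{1-d}.\tag{1}$$
The right side decreases strictly from $\infty$ to $0$ on this interval, so $d(z)$ is well defined.

**Lemma 1** (Spectral Quantities). *Under Assumptions 1 and 2, the spectral laws of $K$ and $S$ converge in probability to compactly supported laws $\mu$ and $\tilde\mu$, determined by*
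$$n\int\frac{\lambda}{\lambda+z}\,\mathrm d\mu=t\int\frac{\lambda}{\lambda+z}\,\mathrm d\tilde\mu=d(z).$$
*There are functions $f$ and, if $t<1$, $a$, bounded and bounded away from zero, such that for all $z>0$*
$$t\int\frac{f(\lambda)}{\lambda+z}\,\mathrm d\tilde\mu=\frac{d}{n-d},\qquad n\int\frac{a(\lambda)}{\lambda+z}\,\mathrm d\mu=\frac{d}{t-d}.\tag{2}$$

Stieltjes inversion makes these functions explicit. Let $d(-\lambda)$ be the boundary value of the analytic continuation of $d$. Then, for $\mu$-almost every $\lambda>0$,
$$f(\lambda)=\frac{n\lambda}{|n-d(-\lambda)|^2},\qquad a(\lambda)=\frac{t\lambda}{|t-d(-\lambda)|^2}.$$
Their values at an atom at zero follow from $\int f\,\mathrm d\tilde\mu=\int a\,\mathrm d\mu=s$.

Define
$$c(\lambda)=\lambda+(1-t)\,a(\lambda)+\underline\sigma^2,\qquad \mathcal L\phi(\lambda)=\int\frac{\phi(\lambda)-\phi(\ell)}{\lambda-\ell}\,\mu(\mathrm d\ell),$$
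omitting the middle term of $c$ when $t=1$. The function $c$ is the variance of the outcomes along a principal component with eigenvalue $\lambda$. Its three terms come from observed covariates, omitted covariates and error.

**Lemma 2** (Risk of a Filter). *Under Assumptions 1 and 2, every polynomial $g$ equals $-\mathcal L\phi$ for a unique polynomial $\phi$ with $\int\phi\,\mathrm d\mu=1$, and*
$$\mathbb E(y-x'v_g)^2\to\int c\,\phi^2\,\mathrm d\mu,\qquad \mathbb E|v_g|^2\to n\int\lambda\,c\,g^2\,\mathrm d\mu .$$

### 4.2 The Value of a Design

The prediction covariates enter through one number, the unique $\omega\ge0$ with
$$t\int\frac{f}{f+\omega}\,\mathrm d\tilde\mu=p.\tag{3}$$

**Theorem 1** (Value of Design with Unknown Correlations). *Under Assumptions 1 and 2, $V(\mathcal D)$ converges to*
$$\bar V(n,t,p)=1-\inf_{\phi}\left\{\int c\,\phi^2\,\mathrm d\mu+\omega\,n\int\lambda\,c\,(\mathcal L\phi)^2\,\mathrm d\mu\right\},\tag{4}$$
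*where $\phi$ ranges over polynomials with $\int\phi\,\mathrm d\mu=1$. In particular,*
$$\bar V(n,t,t)=1-\left(\int\frac{\mathrm d\mu}{c}\right)^{-1}.\tag{5}$$

The penalty in (4) is the loss that the agent would incur if she saw all of $x$ with independent noise of variance $\omega$ in each coordinate. Equation (3) converts a share of missing covariates into this noise level.

We now solve (4) for a one-parameter family. For $\gamma>0$, the ***inverse-Wishart spectrum*** $\nu_\gamma$ is the law of $s/((1+\gamma)Y)$, where $Y$ has the Marchenko–Pastur law with mean one and ratio $\gamma/(1+\gamma)$. Let $\nu_0$ be the point mass at $s$. The law $\nu_\gamma$ has compact support in $(0,\infty)$, mean $s$ and variance $\gamma s^2$. Thus $\gamma$ is the limiting sum of the squared correlations of one covariate with all the others.

**Theorem 2** (Closed Form). *Let Assumptions 1 and 2 hold with $\nu=\nu_\gamma$, $\gamma\ge0$. Put $b=s(1+\gamma)$ and $W=bt/(1+\gamma t)$. Let $\mathcal I$ be the unique root in $(0,1)$ of*
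$$\mathcal I\,(1-W\mathcal I)=n\,(1-\mathcal I)(b-\gamma W\mathcal I).\tag{6}$$
*Then $\bar V(n,t,t)=W\mathcal I$, and for all $0<p\le t$,*
$$\bar V(n,t,p)=\frac{p}{1+\gamma n}\left[\frac{\gamma nb}{1+\gamma p}+\frac{(b-\gamma)\,\mathcal I}{1+\gamma p(1-\mathcal I)}\right].\tag{7}$$

**Corollary 1** (Independent Covariates). *Let $\Sigma=sI$ and let Assumption 2 hold, with $\mathcal P\supseteq\mathcal T$ also allowed. Then $V(\mathcal D)\to\min\{p,t\}\,s\,\mathcal I$, where $\mathcal I\in(0,1)$ solves $st\mathcal I^2-(1+ns)\mathcal I+ns=0$.*

In Rizzi's notation, $\mathcal I=\mathcal I^{\rm hd}\big(n,t;\sigma^2(t)/s\big)$, which is the familiar ridge limit. His Theorem 1 has $\sigma^2(t)$ in place of $\sigma^2(t)/s$. The factor is lost between Steps 2 and 3 of the proof of his Proposition 3. For $n=1$ and $t=p=\underline\sigma^2=1/2$, the value is $(3-\sqrt7)/4\approx0.089$ rather than $1/8$. The correction also removes the regime in which extra training covariates lower the value, which cannot occur for an agent who is free to ignore them.

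Outside this family, ridge regression loses value even when the target is fully observed. Stark, Köstenberger, and Dörnemann (2026) give a criterion of this kind within the class of spectral filters.

**Corollary 2** (Optimality of Ridge). *Let Assumptions 1 and 2 hold with $\mathcal P=\mathcal T$ and $t<1$. Ridge regression with some fixed penalty $z>0$ attains $\bar V(n,t,t)$ if and only if $\nu=\nu_\gamma$ for some $\gamma\ge0$.*

### 4.3 Comparative Statics

**Corollary 3** (Returns to Covariates). *Let $\nu=\nu_\gamma$ and fix $n>0$.*

1. *If $\gamma>0$, then $\bar V(n,t,p)$ is strictly concave in $p\in(0,t]$.*
2. *For fixed $p$, $\bar V(n,t,p)$ is strictly increasing in $t\in[p,1]$, unless $\gamma=s/(1-s)$. In that case it does not depend on $t$.*
3. *The map $k\mapsto\bar V(n,k,k)$ is strictly convex on $(0,1)$ if*
$$\gamma\left(nb+\frac1{nb}+3\right)\le b.\tag{8}$$
*Otherwise it is strictly concave near $k=0$.*

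A new covariate removes noise from the training regression, but it also partly repeats the covariates already held. Condition (8) says when the first effect dominates at every scope. It always holds for $\gamma=0$. For $\gamma>0$ it fails when $n$ is small and when $n$ is large. Since $nb+1/(nb)\ge2$, it fails for every $n$ once $\gamma>s/(5-s)$, and hence whenever $\gamma\ge1/4$.

## 5 Application: Data-driven Acquisitions

In the acquisition game of Rizzi (2025, Section 5.1), two firms have the same sample size and hold disjoint shares $k/2$ of the covariates. The joint gain from an acquisition is $\bar V(n,k,k)-2\bar V(n,k/2,k/2)$. With independent covariates, he finds that the acquisition always takes place.

**Proposition 2** (Gains from Acquisition). *Let $\nu=\nu_\gamma$. If (8) holds, the gain is strictly positive for all $k\in(0,1)$. If (8) fails, it is strictly negative for all sufficiently small $k$.*

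So for every $\gamma>0$, two firms with enough observations and sufficiently narrow scope prefer to stay apart.

## 6 Conclusion

An agent who cannot estimate the covariance matrix consistently still has an asymptotically linear optimal predictor. The value of her data depends on the covariance prior only through its limiting spectrum. In the inverse-Wishart family, constant returns to prediction covariates and economies of scope at all sample sizes are both special to the uncorrelated case.

The results are limits without rates. They do not cover priors that single out particular covariates. For correlated covariates, they also do not cover prediction covariates that were never trained on.

## A Proofs

### A.1 Preliminaries

**Cited results.** We use three published facts.

- **(F1)** Take two independent symmetric random matrices with convergent spectral laws and norms bounded in probability. If one is orthogonally invariant, they are asymptotically free. In particular, their normalized mixed traces converge in probability to constants (Voiculescu 1991; Collins and Śniady 2006). For $B\succeq0$, let $\theta_B$ be the inverse of $\theta\mapsto\lim Z^{-1}\operatorname{tr}B(B+\theta)^{-1}$. Multiplicativity of the $S$-transform (Voiculescu 1987) says that, for asymptotically free $B,J\succeq0$ and small $d>0$,
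$$\theta_{B^{1/2}JB^{1/2}}(d)=\theta_B(d)\,\theta_J(d)\,\frac d{1-d}.$$
- **(F2)** The limiting spectral law of a sample covariance matrix has a density on $(0,\infty)$ (Silverstein and Choi 1995).
- **(F3)** A function of a Haar matrix in $SO(T)$ that is $1$-Lipschitz in Frobenius norm has variance $O(1/T)$, with a universal constant (Meckes 2019, Chapter 5).

**Reduction to one omitted covariate.** Take $\mathcal T=\{1,\dots,T\}$. A bar indicates that the target's row, indexed by $0$, has been added. Thus $\bar K=\bar X\bar X'$.

The covariates are independent of the parameters, and their law is unchanged when the omitted coordinates are rotated. Rotate the omitted parameters onto coordinate $T+1$. Without changing the joint law of $(\boldsymbol y,X,x,y)$, we may then assume
$$\bar{\boldsymbol y}=\bar X\beta+r\bar\eta+\bar{\boldsymbol u},\qquad \bar\eta=\sqrt Z\,\bar\xi .$$
Here $\bar\xi$ is the column of covariate $T+1$, $\beta\sim\mathcal N(0,I_T)$ and $Zr^2\sim\chi^2_{Z-T}$. The variables $\beta,r,\bar{\boldsymbol u}$ are independent of each other and of $\Sigma$ and the covariates. We have $r\to r_0=\sqrt{1-t}$. Put
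$$M=[X,\xi],\qquad m=(x,\eta_0),\qquad H=M'M,\qquad \bar H=\bar M'\bar M=H+mm'/Z .$$
Let $e$ be the last basis vector of $\mathbb R^{T+1}$, and let $\Sigma_*$ be the leading $(T+1)\times(T+1)$ block of $\Sigma$. This block is orthogonally invariant, and its spectral law converges by (F1).

If $T=Z$, set $M=X$, $m=x$ and $\Sigma_*=\Sigma$. In that case, delete every term and step below that concerns the omitted column.

**Notation.** A sequence of random scalars, vectors or matrices is *tame* if each moment of its Euclidean or operator norm is bounded in $Z$. Put
$$[Y]=\limsup_Z(\mathbb E|Y|^2)^{1/2},$$
and write $Y\simeq Y_1$ if $[Y-Y_1]=0$. For tame sequences, $\simeq$ is equivalent to the difference vanishing in probability, and it survives multiplication by tame factors. Conditional expectation preserves tameness and contracts $[\cdot]$.

The full covariate matrix is tame, and its norm is at most a constant $L$ with probability tending to one. So if $B$ is a fixed polynomial in its submatrices and $Y$ is tame, then $[BY]\le L_B[Y]$, with $L_B$ independent of $Y$.

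Given $\Sigma$ and the training variables, $m\sim\mathcal N(0,\Sigma_*)$. So if $v$ is tame and depends only on training variables, then $v'm$ is tame and $[v'm]\le\sqrt{s_+}\,[v]$.

**Profiles.** A sequence of symmetric matrices $B$ has *profile* $h\in L^2(\mu)$ if, for every polynomial $q$,
$$N^{-1}\mathbb E\|B-q(\bar K)\|_F^2\to\int(h-q)^2\,\mathrm d\mu .$$
Profiles relative to $S$ are defined in the same way, with $T$ and $\tilde\mu$. We use three elementary properties.

- If the upper limit of the left side can be made arbitrarily small by the choice of $q$, then $B$ has a profile. Indeed, the approximating polynomials are Cauchy in $L^2(\mu)$.
- If $B$ has profile $h$, then $N^{-1}\operatorname{tr}Bq(\bar K)\to\int hq\,\mathrm d\mu$ in $L^1$, by Cauchy–Schwarz.
- If moreover $F$ is Lipschitz, then $F(B)$ has profile $F(h)$. This follows from $\|F(B)-F(B_1)\|_F\le\operatorname{Lip}(F)\|B-B_1\|_F$.

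**A projection identity.** Suppose $\mathbb E[\zeta\zeta'\mid\mathcal A]=B\succeq s_-I$ and $\mathbb E[\chi\zeta'\mid\mathcal A]=I$. Then $\chi-B^{-1}\zeta$ is conditionally orthogonal to $\zeta$. Hence, for $\mathcal A$-measurable matrices $J$ and $J_1$,
$$\mathbb E|J\chi-J_1\zeta|^2\ \ge\ \mathbb E|J(\chi-B^{-1}\zeta)|^2+s_-\,\mathbb E\|JB^{-1}-J_1\|_F^2 .\tag{9}$$

### A.2 Training Information

*Proof of Lemma 1.* **Step 1: Spectral laws.** The full covariate matrix of the sample is $G\Sigma^{1/2}/\sqrt Z$, with $G$ standard Gaussian. The matrix $G'G/Z$ has $\theta$-function $(n-d)(1-d)/d$. The projection onto $\mathcal T$ has $\theta$-function $(t-d)/d$. Two applications of (F1) give convergence, and give (1) for large $z$. Analyticity extends (1) to all $z>0$. Adding one row or column does not change the limits.

**Step 2: Quadratic forms.** Schur complements give
$$e'(H+z)^{-1}e=\frac1{z\,(1+\xi'(K+z)^{-1}\xi)},\qquad \big((\bar K+z)^{-1}\big)_{00}=\frac1{z\,(1+x'(S+z)^{-1}x/Z)} .$$
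Both $H$ and $\bar K$ are orthogonally invariant. The left sides therefore converge in probability to the limiting normalized traces, $(t-d)/(tz)$ and $(n-d)/(nz)$. Thus
$$\xi'(K+z)^{-1}\xi\to\frac d{t-d},\qquad x'(S+z)^{-1}x/Z\to\frac d{n-d}.$$
So the spectral measures of $K$ at $\xi$ and of $S$ at $x/\sqrt Z$ have deterministic limits with these Stieltjes transforms. The same argument, with the same limits, applies to $(\bar K,\bar\xi)$ and $(H,m/\sqrt Z)$. Consequently the tame scalars
$$\xi'K^j\xi,\quad \bar\xi'\bar K^j\bar\xi,\quad x'S^jx/Z,\quad m'H^jm/Z,\quad \xi'K^j\boldsymbol y/\sqrt Z,\quad(\bar K^j)_{00}\tag{10}$$
converge in probability to constants. For the fifth, note that $\xi'K^j(X\beta+\boldsymbol u)/\sqrt Z\simeq0$. The last converges to $\int\lambda^j\,\mathrm d\mu$.

**Step 3: Densities.** For continuous $h\ge0$, we have $\mathbb E[x'h(S)x]=\mathbb E\operatorname{tr}\Gamma h(S)$. So the limiting measure at $x/\sqrt Z$ equals $tf\tilde\mu$, with $s_-\le f\le s_+$.

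Let $A=\mathbb E[\bar\eta\bar\eta'\mid\bar X]$. The omitted columns $\bar X_{\mathcal T^c}$ are exchangeable given $\bar X$, so
$$A=\frac Z{Z-T}\,\mathbb E[\bar X_{\mathcal T^c}\bar X_{\mathcal T^c}'\mid\bar X].$$
Given $\Sigma$, regress $\bar X_{\mathcal T^c}$ on $\bar X$. The coefficient matrix has norm at most $s_+/s_-$. The residual rows are independent, with covariance between $s_-I/Z$ and $s_+I/Z$. Hence
$$s_-I\preceq A\preceq s_+I+\frac Z{Z-T}\Big(\frac{s_+}{s_-}\Big)^2\bar K.\tag{11}$$
Since $\mathbb E[\bar\xi'h(\bar K)\bar\xi]=Z^{-1}\mathbb E\operatorname{tr}Ah(\bar K)$, the limiting measure at $\bar\xi$ equals $na\mu$, with $a$ bounded and $a\ge s_-$. □

*Proof of Lemma 2.* The operator $\mathcal L$ annihilates constants and lowers every other degree by exactly one. So $\phi\mapsto(\int\phi\,\mathrm d\mu,\mathcal L\phi)$ is a bijection from polynomials to pairs consisting of a number and a polynomial.

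Write row $0$ of $\bar K^j$ as $((\bar K^j)_{00},k_j')$. Then $k_0=0$ and $k_{j+1}=Kk_j+(\bar K^j)_{00}Xx/\sqrt Z$. Thus
$$k_j=\sum_{i<j}(\bar K^i)_{00}\,K^{j-1-i}Xx/\sqrt Z .$$
By (10), for $\bar\zeta=(\zeta_0,\zeta)$ equal to any of $\bar{\boldsymbol y},\bar\eta,\bar X\beta,\bar{\boldsymbol u}$,
$$(\phi(\bar K)\bar\zeta)_0\simeq\zeta_0\int\phi\,\mathrm d\mu+Z^{-1/2}x'X'(\mathcal L\phi)(K)\zeta.\tag{12}$$
In particular, $y-x'v_g\simeq(\phi(\bar K)\bar{\boldsymbol y})_0$. The rows are exchangeable, so the right side has second moment $(N+1)^{-1}\mathbb E|\phi(\bar K)\bar{\boldsymbol y}|^2$.

For continuous $h$ of polynomial growth, the proof of Lemma 1 gives
$$Z^{-1}\mathbb E[\bar{\boldsymbol y}'h(\bar K)\bar{\boldsymbol y}]=Z^{-1}\mathbb E\operatorname{tr}h(\bar K)(\bar K+\underline\sigma^2)+\mathbb E[r^2]\,\mathbb E[\bar\xi'h(\bar K)\bar\xi]\to n\int hc\,\mathrm d\mu.\tag{13}$$
The same holds without bars. Take $h=\phi^2$ for the first claim and $h=\lambda g^2$ for the second. □

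### A.3 The Optimal Predictor and the Value of a Design

Let $\Omega=\mathbb E[\Sigma_*^{-1}\mid\bar M]$. We first show that $\Omega$ is close to a fixed function of $\bar H$. Convergence of traces alone would not suffice, because the eigenvalues of $\Omega$ could oscillate on small scales. Convexity rules this out.

**Lemma 3** (Posterior Precision). *For every $\varepsilon>0$ there is a polynomial $q$ such that $\Delta=\Omega-q(\bar H)$ satisfies $[\bar M\Delta e]\le\varepsilon$ and $[\Delta m/\sqrt Z]\le\varepsilon$.*

*Proof.* **Step 1: Monotonicity.** On symmetric matrices define
$$\Phi(B)=\log\mathbb E\Big[(\det\Sigma_*)^{-(N+1)/2}\exp\big(-\tfrac Z2\operatorname{tr}\Sigma_*^{-1}B\big)\Big].$$
This function is smooth, convex and orthogonally invariant. By Bayes' rule, $\nabla\Phi(\bar H)=-\frac Z2\Omega$.

At $B=\operatorname{diag}(\lambda_i)$, invariance under sign changes makes the gradient diagonal. Exchanging $\lambda_i$ and $\lambda_j$ and using convexity gives $(\partial_i\Phi-\partial_j\Phi)(\lambda_i-\lambda_j)\ge0$. By symmetry, the two derivatives agree if $\lambda_i=\lambda_j$. Hence $\Omega=h_Z(\bar H)$ for a random nonincreasing function $h_Z$ with values in $[1/s_+,1/s_-]$.

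**Step 2: Weak convergence.** Let $\tilde\mu_Z$ be the spectral law of $\bar H$. The $j$th moment of the measure $h_Z\tilde\mu_Z$ is
$$\mathbb E\big[(T+1)^{-1}\operatorname{tr}\Sigma_*^{-1}\bar H^j\mid\bar M\big].$$
The inner quantity is tame and converges to a constant by (F1), so its conditional expectation converges to the same constant. Thus $h_Z\tilde\mu_Z$ converges weakly in probability to a deterministic measure dominated by $\tilde\mu/s_-$.

**Step 3: Strong convergence.** Fix $\delta>0$. By (F2), we can split $(\delta,L^2+1]$ into finitely many intervals of $\tilde\mu$-mass at most $\delta$. On each interval of positive mass, the $\tilde\mu_Z$-average of $h_Z$ converges to a constant. Let $h$ equal these constants on those intervals, and zero elsewhere.

By monotonicity, the oscillations of $h_Z$ over the intervals sum to at most $1/s_-$. The interval $[0,\delta]$ contributes at most $\delta/s_-^2$ to the next integral. Therefore
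$$\limsup_Z\mathbb E\int\lambda\,(h_Z-h)^2\,\mathrm d\tilde\mu_Z\le(L^2+2)\,\delta/s_-^2 .$$
Choose a polynomial $q$ with $\int\lambda(h-q)^2\,\mathrm d\tilde\mu\le\delta$. This integrand is continuous $\tilde\mu$-almost everywhere, so its expected integral against $\tilde\mu_Z$ converges. It follows that $\limsup Z^{-1}\mathbb E\|\bar M\Delta\|_F^2=O(\delta)$.

Finally, exchangeability of columns and of rows gives
$$\mathbb E|\bar M\Delta e|^2=\frac{\mathbb E\|\bar M\Delta\|_F^2}{T+1},\qquad \frac{\mathbb E|\Delta m|^2}Z=\frac{\mathbb E\|\bar M\Delta\|_F^2}{N+1}.$$
Take $\delta$ small. □

Let $\mathcal V$ be the set of $\mathcal G$-measurable sequences $v$ with $\inf_g[v-v_g]=0$. Let $\mathcal Y$ be the set of scalar sequences $Y$ with $\inf_g[Y-x'v_g]=0$. In both cases $g$ ranges over polynomials. Both sets are linear spaces, closed under $[\cdot]$.

**Lemma 4** (A Fully Observed Target).

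1. *We have $\mathbb E[y\mid\mathcal G,x]\simeq x'w$ and $w\in\mathcal V$.*
2. *If $t<1$, then $\mathbb E[(\phi(\bar K)\bar\eta)_0\mid\mathcal G,x]\in\mathcal Y$ for every polynomial $\phi$.*

*Proof.* **Step 1: The score of the omitted column is linear.** Put
$$\psi^\circ=\sqrt Z\,\bar M\Sigma_*^{-1}e,\qquad \psi=\mathbb E[\psi^\circ\mid\bar M]=\sqrt Z\,\bar M\Omega e .$$
Given $(\Sigma,\bar X)$, the vector $\psi^\circ$ is $\bar\eta$ minus its conditional mean, divided by the conditional variance of an entry. Hence $\mathbb E[\psi\bar\eta'\mid\bar X]=I$.

With $q$ from Lemma 3,
$$\psi/\sqrt Z=q(\bar K+\bar\xi\bar\xi')\bar\xi+\bar M\Delta e .$$
The first term is a combination of the vectors $\bar K^j\bar\xi$, with coefficients that are polynomials in the scalars (10). Replacing these by their limits gives a polynomial $q_1$ with $[(\psi-q_1(\bar K)\bar\eta)/\sqrt Z]\le\varepsilon$.

Apply (9) with $J=I$ and $J_1=q_1(\bar K)$, and let $\varepsilon\to0$. We obtain
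$$(\psi-A^{-1}\bar\eta)/\sqrt Z\simeq0,\tag{14}$$
and $A^{-1}$ has a profile. By (11), $A$ is tame, and with probability tending to one it equals a fixed Lipschitz function of $A^{-1}$. So $A$ has a profile, which is $a$ by Step 3 of the proof of Lemma 1. Put
$$C=\bar K+(1-t)A+\underline\sigma^2I .$$
Since $C\succeq\underline\sigma^2I$, the matrix $C^{-1}$ has profile $1/c$.

**Step 2: The score of the outcomes is linear.** Let $\mathcal F=\sigma(\bar X,\bar{\boldsymbol y})$, and put
$$\pi=\mathbb E[\bar{\boldsymbol u}\mid\mathcal F]/\underline\sigma^2,\qquad\hat\eta=\mathbb E[\bar\eta\mid\mathcal F].$$
Given $(\Sigma,r,\bar X)$, the vectors $\beta-\bar X'\bar{\boldsymbol u}/\underline\sigma^2$ and $\psi^\circ-r\bar{\boldsymbol u}/\underline\sigma^2$ are centered, jointly Gaussian with $\bar{\boldsymbol y}$, and uncorrelated with it. So their expectations given $\mathcal F$ vanish. Also $\psi=\mathbb E[\psi^\circ\mid\bar M,\beta,r,\bar{\boldsymbol u}]$, and these variables determine $\mathcal F$. Therefore
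$$\mathbb E[\beta\mid\mathcal F]=\bar X'\pi,\qquad(\mathbb E[\psi\mid\mathcal F]-r_0\pi)/\sqrt Z\simeq0 .$$
With (14), this gives $(\hat\eta-r_0A\pi)/\sqrt Z\simeq0$. Conditioning the model equation on $\mathcal F$ now yields
$$\bar{\boldsymbol y}/\sqrt Z\simeq\big((\bar K+\underline\sigma^2)\pi+r_0\hat\eta\big)/\sqrt Z\simeq C\pi/\sqrt Z.\tag{15}$$

The matrix $\mathbb E[\bar{\boldsymbol y}\bar{\boldsymbol y}'\mid\bar X]$ is tame, and bounded when $\|\bar X\|\le L$. Using (15), the profile of $C^{-1}$ and exchangeability of rows, we get for every polynomial $\phi$
$$[\pi_0-(\phi(\bar K)\bar{\boldsymbol y})_0]=[(\pi-\phi(\bar K)\bar{\boldsymbol y})/\sqrt N]\le L_1\|\phi-1/c\|_{L^2(\mu)},\tag{16}$$
with $L_1$ independent of $\phi$.

**Step 3: Part 1.** The error $u^0$ is independent of $(\mathcal G,x)$, so $\mathbb E[\pi_0\mid\mathcal G,x]=0$. By (12) and (16),
$$\Big[\,\mathbb E[y\mid\mathcal G,x]\int\phi\,\mathrm d\mu+x'v_{\mathcal L\phi}\Big]\le L_1\|\phi-1/c\|_{L^2(\mu)} .$$
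Let $\phi\to1/c$ in $L^2(\mu)$. Since $\int c^{-1}\mathrm d\mu>0$, we conclude that $\mathbb E[y\mid\mathcal G,x]\in\mathcal Y$.

The variable $x'w$ is the orthogonal projection of $y$ onto the variables $x'v$ with $\mathcal G$-measurable $v$. Hence
$$\mathbb E\big(\mathbb E[y\mid\mathcal G,x]-x'v_g\big)^2=\mathbb E\big(\mathbb E[y\mid\mathcal G,x]-x'w\big)^2+\mathbb E[(w-v_g)'\Gamma(w-v_g)] .$$
The upper limit of the left side can be made arbitrarily small. This proves part 1.

**Step 4: Part 2.** Since $r_0>0$, the first relation in (15) and the bound (16) show that $\hat\eta/\sqrt Z$ is a $[\cdot]$-limit of vectors $\phi_1(\bar K)\bar{\boldsymbol y}/\sqrt Z$, with $\phi_1$ polynomial. By exchangeability,
$$\mathbb E[(\phi(\bar K)\bar\eta)_0\mid\mathcal F]=(\phi(\bar K)\hat\eta)_0$$
is then a $[\cdot]$-limit of the scalars $((\phi\phi_1)(\bar K)\bar{\boldsymbol y})_0$. By (12) and Step 3, their expectations given $(\mathcal G,x)$ lie in $\mathcal Y$. □

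To handle missing covariates we need the score of $x$ given the training data. Put
$$\chi=\mathbb E[\Sigma_{\mathcal T}^{-1}x\mid\mathcal G,x],\qquad\rho=\chi-\Gamma^{-1}x .$$
The vector $\rho$ would vanish if $x$ were Gaussian given $\mathcal G$. We must control it on average over coordinates. We must also control it in the particular directions $v_g$, which depend on the outcomes.

**Lemma 5** (The Target's Covariates).

1. *We have $\rho/\sqrt Z\simeq0$, and $\Gamma$ has profile $f$ relative to $S$.*
2. *If $v\in\mathcal V$, then $v'\rho\simeq0$, and $F(\Gamma)v\in\mathcal V$ for every continuous $F$ on $[s_-,s_+]$.*

*Proof.* We have $\mathbb E[\chi x'\mid\mathcal G]=I$. Gaussian regression gives $\mathbb E[(\Sigma_*^{-1}m)_{\mathcal T}\mid\Sigma,\mathcal G,x]=\Sigma_{\mathcal T}^{-1}x$. Conditioning first on $(\bar M,\beta,r,\bar{\boldsymbol u})$ instead, we obtain
$$\chi=\mathbb E[(\Omega m)_{\mathcal T}\mid\mathcal G,x].\tag{17}$$
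Take $q$ and $\Delta$ from Lemma 3. Expanding $\bar H=H+mm'/Z$ gives $q(\bar H)m=\sum_j\kappa_jH^jm$, where the $\kappa_j$ are polynomials in the scalars (10). Let $q_2(\lambda)=\sum_j(\lim\kappa_j)\lambda^j$.

**Step 1: Average control.** The matrix $q_2(H)-q_2(S\oplus0)$ is tame, has bounded rank and depends only on $M$. Its product with $m$ is therefore tame. By (17),
$$[(\chi-q_2(S)x)/\sqrt Z]\le\varepsilon .$$
Apply (9) and let $\varepsilon\to0$. This shows that $\rho/\sqrt Z\simeq0$ and that $\Gamma^{-1}$ has a profile. Then $\Gamma$ has a profile too, and it is $f$ by Step 3 of the proof of Lemma 1.

**Step 2: The error in the direction of a filter.** Fix a polynomial $g$ and put $\tilde v=(v_g,0)\in\mathbb R^{T+1}$. We claim that
$$[\tilde v'\Delta m]\le L_g\,\varepsilon,\tag{18}$$
with $L_g$ independent of $q$. Split
$$v_g=Z^{-1/2}X'g(K)(X\beta+\boldsymbol u)+r\,g(S)X'\xi .$$
Given $\bar M$, the contribution of the first part to $\tilde v'\Delta m$ has second moment
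$$Z^{-1}\big|(K+\underline\sigma^2)^{1/2}g(K)X(\Delta m)_{\mathcal T}\big|^2 .$$
By Lemma 3, it obeys a bound of the form (18).

For the second part, use
$$He=(X'\xi,0)+|\xi|^2e,\qquad H(v,0)=(Sv,0)+(\xi'Xv)\,e\quad(v\in\mathbb R^T).\tag{19}$$
By induction, $(g(S)X'\xi,0)$ is a combination of finitely many vectors $H^ie$. Its coefficients are polynomials in the scalars (10), and they do not depend on $q$.

Replacing $\bar M$ by $\bar MO$ preserves its law and sends $H^i\Delta m$ to $O'H^i\Delta m$. So this vector has an orthogonally invariant law. Its last coordinate is therefore tame, and
$$[e'H^i\Delta m]=[H^i\Delta m/\sqrt{T+1}]\le L^{2i}\varepsilon/\sqrt t .$$
Since $r$ and the coefficients converge to constants, (18) follows.

**Step 3: The main term.** Each $\tilde v'H^jm$ is tame, so $\tilde v'q(\bar H)m\simeq m'q_2(H)\tilde v$. By (19) and (10), there are a polynomial $q_3$ and a constant $\kappa$ such that
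$$q_2(H)\tilde v\simeq\big(v_{q_2g}+X'q_3(K)\xi,\ \kappa\big).$$
Choose the polynomial $\phi$ with $\mathcal L\phi=q_3$ and $\int\phi\,\mathrm d\mu=\kappa$. Then (12) gives
$$\tilde v'q(\bar H)m\simeq x'v_{q_2g}+(\phi(\bar K)\bar\eta)_0 .$$
By Lemma 4, the expectation of the right side given $(\mathcal G,x)$ lies in $\mathcal Y$. Combine this with (17) and (18), and let $\varepsilon\to0$. We get $v_g'\chi\in\mathcal Y$.

**Step 4: Conclusion.** Apply (9) with $J=v_g'$, taking $J_1$ to be the transpose of an approximating filter. This gives $v_g'\rho\simeq0$ and $\Gamma^{-1}v_g\in\mathcal V$.

For any $\mathcal G$-measurable $v$, (9) and Jensen's inequality give
$$\mathbb E(v'\rho)^2\le\mathbb E(v'\chi)^2\le\mathbb E(v'\Sigma_{\mathcal T}^{-1}x)^2\le\mathbb E|v|^2/s_- .$$
Since also $\|\Gamma^{-1}\|\le1/s_-$, both conclusions extend to every $v\in\mathcal V$. Finally, approximate $F$ uniformly on $[s_-,s_+]$ by polynomials in $1/\lambda$. □

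Let $\Pi$ be a uniformly random orthogonal projection of rank $|\mathcal P|$ in $\mathbb R^T$, independent of everything else. Put
$$Q=(\Pi\Gamma\Pi+I-\Pi)^{-1}-(I-\Pi).$$
Then $Q=Q\Pi$, $\Pi\Gamma Q=\Pi$, $Q\Gamma Q=Q$ and $\|Q\|\le1/s_-$.

**Lemma 6** (Random Restriction). *If $p<t$, then $\|\mathbb E[Q\mid\mathcal G]-(\Gamma+\omega)^{-1}\|\to0$ in probability.*

*Proof.* Condition on $\mathcal G$ and work in an eigenbasis of $\Gamma$, with eigenvalues $f_k$. In law, $Q=G'B^{-1}G$. Here $G$ is a standard Gaussian $|\mathcal P|\times T$ matrix with columns $G_k$, and $B=\sum_kf_kG_kG_k'$. Sign changes of the columns show that $\mathbb E[Q\mid\mathcal G]$ is diagonal.

With $B_k=B-f_kG_kG_k'$, the Sherman–Morrison formula gives
$$Q_{kk}=\frac{\vartheta_k}{1+f_k\vartheta_k},\qquad\vartheta_k=G_k'B_k^{-1}G_k .$$
Since $p<t$ and $f_j\ge s_-$, we have $\|B_k^{-1}\|=O(1/Z)$ with probability tending to one, uniformly in $k$ and $\Gamma$. Given $B_k$, the variable $\vartheta_k$ has mean $\operatorname{tr}B_k^{-1}$ and variance $2\operatorname{tr}B_k^{-2}$. That mean differs from $\vartheta=\operatorname{tr}B^{-1}$ by at most $\|B_k^{-1}\|$. Hence, uniformly in $\Gamma$,
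$$\max_k\mathbb E\left[\Big|Q_{kk}-\frac\vartheta{1+f_k\vartheta}\Big|\ \middle|\ \mathcal G\right]\to0 .$$

Now $\sum_kf_kQ_{kk}=|\mathcal P|$, so $Z^{-1}\sum_kf_k/(f_k+1/\vartheta)\to p$ in probability. By Lemma 5, for each fixed $\omega_1>0$,
$$Z^{-1}\sum_k\frac{f_k}{f_k+\omega_1}\to t\int\frac f{f+\omega_1}\,\mathrm d\tilde\mu .$$
Monotonicity in $\omega_1$ and (3) give $1/\vartheta\to\omega$ in probability. The maps $\vartheta\mapsto\vartheta/(1+f_k\vartheta)$ are uniformly bounded and $1$-Lipschitz, so the claim follows. □

*Proof of Proposition 1 and Theorem 1.* Lemma 4 gives $w\in\mathcal V$. Also $w$ is tame, because $w'\Gamma w\le\mathbb E[y^2\mid\mathcal G]$.

**Step 1: Linear imputation is optimal.** Suppose $p<t$. The model is invariant under rotations of the training coordinates. We may therefore replace the observation $x_{\mathcal P}$ by $(\Pi,\Pi x)$. This changes neither the value nor the $L^2$ distance in Proposition 1, whose linear predictor becomes $x'Q\Gamma w$.

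Put $v_\Pi=(\Gamma-\Gamma Q\Gamma)w$. Then $\Pi v_\Pi=0$, and
$$x'w-x'Q\Gamma w=v_\Pi'\chi-v_\Pi'\rho.\tag{20}$$
Given $(\Sigma,\mathcal G,\Pi)$, the centered Gaussian variable $v_\Pi'\Sigma_{\mathcal T}^{-1}x$ has covariance $\Pi v_\Pi=0$ with $\Pi x$. Hence
$$\mathbb E[v_\Pi'\chi\mid\mathcal G,\Pi,\Pi x]=0 .$$

Next we show that $v_\Pi'\rho\simeq0$. Its mean over $\Pi$ is $\mathbb E[v_\Pi\mid\mathcal G]'\rho$. By Lemma 6,
$$\mathbb E[v_\Pi\mid\mathcal G]\simeq\omega\,\Gamma(\Gamma+\omega)^{-1}w .$$
By part 2 of Lemma 5, this vector lies in $\mathcal V$, and the mean is $\simeq0$.

As a function of the rotation that generates $\Pi$, the variable $v_\Pi'\rho$ is Lipschitz with constant $O(|w||\rho|)$. By (F3), its variance over $\Pi$ is $O(|w|^2|\rho|^2/T)$. This tends to zero in mean by part 1 of Lemma 5.

Lemma 4 and (20) now give
$$\mathbb E[y\mid\mathcal G,\Pi,\Pi x]\simeq x'Q\Gamma w,$$
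which is Proposition 1 for $p<t$. Taking second moments and using Lemma 6,
$$V(\mathcal D)=\mathbb E[w'\Gamma(\Gamma+\omega)^{-1}\Gamma w]+o(1).\tag{21}$$
If $\mathcal P=\mathcal T$, both conclusions hold with $\omega=0$ by Lemma 4.

**Step 2: The quadratic program.** For $\mathcal G$-measurable $v$, define
$$\mathcal J(v)=\mathbb E[y^2]-\mathbb E(y-x'v)^2-\omega\,\mathbb E|v|^2=\mathbb E[2w'\Gamma v-v'(\Gamma+\omega)v].$$
The maximizer is $v_*=(\Gamma+\omega)^{-1}\Gamma w$, and $\mathcal J(v_*)$ is the main term of (21). Moreover,
$$0\le\mathcal J(v_*)-\mathcal J(v_g)\le(s_++\omega)\,\mathbb E|v_*-v_g|^2 .$$
By Lemma 5, $v_*\in\mathcal V$. Therefore $\mathcal J(v_*)\to\sup_g\lim_Z\mathcal J(v_g)$, which equals (4) by Lemma 2.

**Step 3: The case $p=t$.** Suppose $p=t$ but $\mathcal P\ne\mathcal T$. The value is monotone in $\mathcal P$, and so is the value of the best predictor that is linear in $x_{\mathcal P}$. As $p\uparrow t$ we have $\omega\downarrow0$. Formula (4) is continuous at $\omega=0$, because the infimum is one of nondecreasing affine functions of $\omega$. So both values converge to $\bar V(n,t,t)$. Their difference is the squared distance in Proposition 1, which completes its proof.

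Finally, Cauchy–Schwarz gives $1\le\int c\phi^2\,\mathrm d\mu\cdot\int c^{-1}\mathrm d\mu$, with equality exactly when $\phi$ is proportional to $1/c$. Polynomials are dense in $L^2(\mu)$, so (5) follows. □

### A.4 The Closed Form and Its Consequences

*Proof of Theorem 2.* **Step 1: The spectral functions are affine.** The Marchenko–Pastur equation gives $\theta(d)=s(1-d)/(d(1+\gamma d))$ for $\nu_\gamma$. So (1) reads
$$z\,d\,(1+\gamma d)=s(t-d)(n-d).\tag{22}$$
Substitution in (2) verifies that
$$a(\lambda)=\frac{s+\gamma\lambda}{1+\gamma t},\qquad f(\lambda)=\frac{s+\gamma\lambda}{1+\gamma n}.$$
Thus $c=c_1(\lambda+z_*)$, where $c_1=(1+\gamma)/(1+\gamma t)$ and $c_1z_*=1-W>0$.

**Step 2: The program separates.** Given $\bar X$, the vector $\bar\zeta=\sqrt{c_1}\,(\bar X\beta+\sqrt{z_*}\,\bar{\boldsymbol u}/\underline\sigma)$ has covariance $c(\bar K)$. Apply (12) to it and take second moments. For polynomials $\phi_0$ with $\int\phi_0\,\mathrm d\mu=0$, this gives
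$$\int c\,\phi_0^2\,\mathrm d\mu=n\int\lambda\,c\,f\,(\mathcal L\phi_0)^2\,\mathrm d\mu .$$
The identity extends to $C^1$ functions by approximation.

Let $\phi_*=c^{-1}/\int c^{-1}\mathrm d\mu$. Then $g_*=-\mathcal L\phi_*=1/(\lambda+z_*)$. Write $U=\bar V(n,t,t)$ and $g=-\mathcal L\phi$, and apply the identity to $\phi_0=\phi-\phi_*$. The objective in (4) becomes
$$1-U+n\int\lambda\,c\,\big(f(g-g_*)^2+\omega g^2\big)\,\mathrm d\mu .$$
At $g=0$ it equals $\int c\,\mathrm d\mu=1$. Minimizing pointwise in $g$ therefore gives
$$\bar V(n,t,p)=c_1n\int\frac{\lambda f}{\lambda+z_*}\cdot\frac f{f+\omega}\,\mathrm d\mu.\tag{23}$$

**Step 3: The case $p=t$.** By (2) and (22),
$$\Lambda(z)\equiv c_1n\int\frac{\lambda f}{\lambda+z}\,\mathrm d\mu=c_1\Big(ts-\frac{zd}{n-d}\Big)=\frac{b\,d}{1+\gamma d}.$$
By (23), $U=\Lambda(z_*)$. So $0<U<W$ and $d(z_*)=U/(b-\gamma U)$. Formula (5) gives $1-U=(1-W)\,n/(n-d(z_*))$. Eliminating $d(z_*)$,
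$$W=\Psi(U)\equiv U+\frac{U(1-U)}{n(b-\gamma U)}.\tag{24}$$
This is (6) with $\mathcal I=U/W$. The left side of (6) minus the right side is a quadratic that is negative at $0$ and positive at $1$. Its root in $(0,1)$ is therefore unique and simple, and $\Psi'(U)>0$.

**Step 4: The case $p<t$.** If $\gamma=0$, then $f/(f+\omega)=p/t$, and (7) follows from (23).

Let $\gamma>0$, $z_0=s/\gamma$ and $\delta=\gamma n/(1+\gamma n)$. Then $f/(f+\omega)=(\lambda+z_0)/(\lambda+z_1)$ for some $z_1>z_0$. Equations (2) and (3) give
$$d(z_1)=\frac{\gamma np}{1+\gamma n+\gamma p},\qquad U_1\equiv\Lambda(z_1)=\frac{\delta bp}{1+\gamma p}.$$
Rewrite (22) as
$$z-z_0=\frac{1+\gamma n}{\gamma c_1}\,h(\Lambda(z)),\qquad h(u)=\frac{(\delta W-u)(b-\gamma u)}u .$$
At $z=z_*$ this gives $h(U)=(\gamma-b)/(1+\gamma n)$. For $z_1\ne z_*$, partial fractions in (23) give
$$\bar V=U_1+h(U)\,\frac{U_1-U}{h(U_1)-h(U)} .$$
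Here
$$\frac{h(U_1)-h(U)}{U_1-U}=\gamma-\frac{\delta bW}{U_1U}=-\frac{1+\gamma p(1-\mathcal I)}{p\,\mathcal I}.$$
This proves (7). The cases $z_1=z_*$ and $p=t$ follow by continuity of (23) in $p$. □

*Proof of Corollary 1.* Under independence, $\mathbb E[y\mid\boldsymbol D]=\sum_{k\in\mathcal P}x^0_k\,\mathbb E[\beta_k\mid\mathcal G]$. For $k\notin\mathcal T$, changing the signs of $\beta_k$ and of covariate $k$ shows that $\mathbb E[\beta_k\mid\mathcal G]=0$. So only $\mathcal P\cap\mathcal T$ matters. Apply Theorem 2 with $\gamma=0$. □

*Proof of Corollary 2.* The ridge prediction $\hat y_z$ satisfies
$$\big((\bar K+z)^{-1}\bar{\boldsymbol y}\big)_0=\big((\bar K+z)^{-1}\big)_{00}\,(y-\hat y_z).$$
By (13), its limiting risk is $\int c\phi^2\,\mathrm d\mu$, where $\phi\propto1/(\lambda+z)$ has integral one. So it is optimal exactly when $c\propto\lambda+z$ holds $\mu$-almost everywhere. This is the case for $\nu_\gamma$, with $z=z_*$.

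Conversely, this condition forces $a=a_0+a_1\lambda$. Equations (1) and (2) then give
$$\theta(d)\,d\,(1-a_1t+a_1d)=a_0(1-d).$$
As $d\to0$, we have $\theta(d)\,d=s-d\int\ell^2\,\mathrm d\nu/s+O(d^2)$. Hence $a_0=s(1-a_1t)$. This number is nonzero, since otherwise the display would force both $a_1t=1$ and $a_1=0$.

So $\theta(d)=s(1-d)/(d(1+\gamma d))$ for some real $\gamma$. The expansion identifies $\gamma=\operatorname{Var}(\nu)/s^2\ge0$. The function $\theta$ near zero determines $\nu$, so $\nu=\nu_\gamma$. □

*Proof of Corollary 3.* Put $U=W\mathcal I$ and $R=b-\gamma U>0$. By (24) and $\Psi'(U)>0$, the value $U$ is smooth and strictly increasing in $t$. It tends to $0$ as $t\to0$.

**Part 1.** By (7),
$$\bar V_{pp}=-\frac{2\gamma}{1+\gamma n}\left[\frac{\gamma nb}{(1+\gamma p)^3}+\frac{(b-\gamma)\,\mathcal I(1-\mathcal I)}{(1+\gamma p(1-\mathcal I))^3}\right].$$
For $p\le t$,
$$\frac{1+\gamma p(1-\mathcal I)}{1+\gamma p}\ge\frac Rb>1-\mathcal I .$$
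The bracket is therefore positive, because (6) gives
$$\gamma nb\,(R/b)^3>\gamma nR(1-\mathcal I)^2=\gamma(1-U)\,\mathcal I(1-\mathcal I)>(\gamma-b)\,\mathcal I(1-\mathcal I).$$

**Part 2.** By (6), $\mathcal I/(1-\mathcal I)=n(b-\gamma U)/(1-U)$. So $\partial\mathcal I/\partial t$ has the sign of $b-\gamma$. By (7), so does $\partial\bar V/\partial\mathcal I$, and $\bar V$ depends on $t$ only through $\mathcal I$. Finally, $b=\gamma$ is equivalent to $\gamma=s/(1-s)$.

**Part 3.** The inverse of $t\mapsto U$ is $t(U)=\Psi/(b-\gamma\Psi)$. It is increasing, so its curvature is opposite to that of $U$. If $\gamma=0$, it is strictly concave.

Let $\gamma>0$, $\kappa=1+\gamma n$ and $b_0=b-\gamma$. Direct calculation gives
$$\gamma n\Psi'=\kappa-\frac{bb_0}{R^2},\qquad\Psi''=-\frac{2bb_0}{nR^3},\qquad\gamma n(b-\gamma\Psi)=\kappa R-b-b_0+\frac{bb_0}R .$$
The sign of $t''(U)$ is that of $2\gamma(\Psi')^2+(b-\gamma\Psi)\Psi''$. Multiplying this expression by $\gamma n^2R^3/2$ gives
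$$\Xi(R)=\kappa^2R^3-3\kappa bb_0R+bb_0(b+b_0).$$
Along the solution, $\Xi'(R)=3\kappa\gamma nR^2\Psi'>0$. As $t$ increases, $R$ decreases from $b$. So $\Xi$ decreases strictly from
$$\Xi(b)=n\gamma b^2\left[\gamma\Big(nb+\frac1{nb}+3\Big)-b\right].$$
If (8) holds, then $t''<0$ throughout, and $U$ is strictly convex. Otherwise $t''>0$ near zero, and $U$ is strictly concave there. □

*Proof of Proposition 2.* The function $k\mapsto\bar V(n,k,k)$ extends continuously to $k=0$ with value $0$. Strict convexity on $[0,k]$ therefore gives $\bar V(n,k,k)>2\bar V(n,k/2,k/2)$, and strict concavity gives the reverse inequality. Apply part 3 of Corollary 3. □
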